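\documentclass[preprint,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\OP}{O_{\P}}
\newcommand{\oP}{o_{\P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{The exact power envelope for jump detection in high-frequency order prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We determine the largest asymptotic power with which a jump of a semi-martingale at an unknown time can be detected from $n$ order prices with one-sided microstructure noise, and we construct Gumbel tests which attain it.

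For ask quotes, the power rises from the level to one in a window of relative width $(\log n)^{-1/2}$ around the jump size $(\sigma^2\log^2 n/(2\eta n))^{1/3}$. Here $\sigma$ is the volatility and $\eta$ the density of the noise at zero. The limiting power function is not Gaussian. It involves the convex hull of a Poisson point process. When bid and ask quotes are used jointly, jumps of the smaller order $(\log n/n)^{1/3}$ become detectable and the sharp threshold disappears. We derive the limiting power function in this case as well.

The tests allow for stochastic volatility and require no knowledge of $\sigma$ or $\eta$. The matching bounds hold for all tests in the Brownian model with exponential noise. We also show that a centering proposed earlier for the maximal difference of block minima cannot be valid at all noise levels.
\end{abstract}
\begin{keyword}
Boundary model \sep convex hull \sep limit order book \sep minimax testing \sep price jumps
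\end{keyword}
\end{frontmatter}

\section{Introduction}
Intra-daily prices are commonly described as noisy observations
\[Y_i=X_{i/n}+\epsilon_i,\qquad 0\le i\le n,\]
of a semi-martingale $(X_t)$, the efficient log-price. Whether $(X_t)$ has jumps is a basic question about such data. Tests built on the largest normalized increment and its Gumbel limit are due to \citet{LM08} without noise and to \citet{LM12} for centered noise.

For ask quotes from a limit order book, \citet{BJR} proposed non-negative errors and showed that integrated volatility can then be estimated at the rate $n^{-1/3}$. \citet{B24} treats spot volatility in this model, and \citet{BGJ} estimate a tail parameter of the noise. The closest work to ours is \citet{BHR}, referred to as BHR below. Their global jump test uses the largest difference between minima over adjacent blocks. Its critical value corresponds to a price change of about $\frac43\sigma n^{-1/3}\log n$. Their Theorem 2 states a Gumbel limit under the null hypothesis and consistency against jumps of size $n^{-\beta}$, $\beta<1/3$. It does not give the power against jumps at the limit of detectability, and it uses one side of the order book at a time.

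This work finds the optimal limiting power, for one side and for both sides of the book. From ask quotes, a jump of size
\begin{equation}\label{d1}
\delta_n^{(1)}(x)=\Big(\frac{\sigma^2\log^2 n}{2\eta n}\Big)^{1/3}\Big(1+x\sqrt{\frac{2}{\log n}}\Big),\qquad x\in\R,
\end{equation}
can be detected at level $\alpha$ with asymptotic power $\alpha+(1-\alpha)\E[\Phi(\sqrt3(x-R))]$, and no test does better in the minimax sense. Here $\Phi$ is the standard normal distribution function and $R$ is an explicit functional of a planar Poisson point process. From bid and ask quotes together, a jump of size
\begin{equation}\label{d2}
\delta_n^{(2)}(x)=x\Big(\frac{2\sigma^2\log n}{3\eta n}\Big)^{1/3},\qquad x>0,
\end{equation}
can be detected with optimal asymptotic power $\alpha+(1-\alpha)\P(x^3S>1)$, where $S$ is a functional of two such processes. At this smaller scale, no test based on one side has non-trivial minimax power.

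Several ingredients have a history. Limiting powers of the form $\alpha+(1-\alpha)\Phi(\cdot)$ are known for signals at an unknown location in Gaussian noise, see \citet{IS} and \citet{SA}. Our lower bound uses the truncation of likelihood ratios from that literature. Averages of block minima estimate integrals of a boundary in \citet{RS}. The convex hull of a Poisson process in a quadrant was studied by \citet{G88}. Our bid-ask statistic is a discretized dual form of the energy of a taut string, an object considered by \citet{DK} and \citet{LS}. To our knowledge, the two tests and the two power functions are new.

Section \ref{sec:2} presents the model, the methods and the results. Section \ref{sec:3} concludes, and Section \ref{sec:4} contains the proofs.

\section{Theory}\label{sec:2}
\subsection{Model with one-sided noise in ask and bid quotes}
On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\P)$ with an $(\mathcal F_t)$-Brownian motion $(W_t)$, let
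\[X_t=C_t+J_t,\qquad C_t=X_0+\int_0^t a_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad 0\le t\le1,\]
with a jump component $(J_t)$. The null hypothesis is $H_0:J\equiv0$. Ask and bid quotes are
\[Y_i=X_{i/n}+\epsilon_i,\qquad \tilde Y_i=X_{i/n}-\tilde\epsilon_i,\qquad 0\le i\le n.\]
The index $m\in\{1,2\}$ counts the sides in use. For $m=1$ only $(Y_i)$ is observed, and for $m=2$ both series are.

\begin{assump}\label{A1}
The errors $(\epsilon_i)$ and $(\tilde\epsilon_i)$ are all i.i.d., non-negative and independent of $\mathcal F_1$. For some $\eta>0$, their distribution function satisfies
\[F(y)=\eta y\big(1+O(1/|\log y|)\big),\qquad y\downarrow0.\]
\end{assump}
\begin{assump}\label{A2}
The drift is locally bounded. The volatility is adapted, and its paths are strictly positive and H\"older continuous with some exponent $\gamma>0$.
\end{assump}
No moments of the noise are needed. The volatility may be rough and may depend on $(W_t)$. Assumption \ref{A1} holds if the noise has a density which is positive and H\"older continuous at zero.

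\begin{remark}\label{R1}
BHR assume only $F(y)\sim\eta y$, and they allow serially dependent noise and irregular sampling. We work with a narrower class, because the power in \eqref{d1} reacts to relative changes of $\eta$ of order $(\log n)^{-1/2}$. Two extensions are immediate. Observation times $G^{-1}(i/n)$, for a distribution function $G$ on $[0,1]$ with a positive H\"older density, are covered by a time change which replaces $\sigma^2$ by $\sigma^2/G'$. If errors more than $k$ steps apart are independent, the tests can be applied to every $(k+1)$th quote. We do not claim optimality in the latter case.
\end{remark}

Throughout we write
\[L=\log n,\qquad \ell=\tfrac23L,\qquad T=(2L)^{1/3},\qquad K=\lceil T\rceil,\]
so that $T^3/3=\ell$ and $T^3/2=L$. The natural units of price and time are
\begin{equation}\label{units}
\rho_t=\big(\sigma_t^2/(\eta n)\big)^{1/3},\qquad \tau_t=(\sigma_t\eta n)^{-2/3}.
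\end{equation}
They satisfy $\rho_t^2=\sigma_t^2\tau_t$ and $n\eta\rho_t\tau_t=1$. In these units,
\[\delta^{(1)}_n(x)=\rho\,(T^2/2+x\sqrt T),\qquad \delta_n^{(2)}(x)=x\rho\,\ell^{1/3}.\]

\subsection{Statistical methods}
Let $n_k=\lceil n^{k/6}\rceil$ for $k=1,2,3$, and let $\nu=\lceil n^{1/3}L^{-3}\rceil$.

We begin with the nuisance parameters. Split the ask quotes into blocks of $n_1$ observations and group the blocks into disjoint adjacent pairs. For each pair, take the absolute difference of the two minima. Let $\hat\eta$ be $(\log 2)/n_1$ divided by the median of these differences. Next, put
\[\hat X_k=\min_{0\le r<n_2}Y_{kn_3+r},\qquad \zeta_k=(n/n_3)^{1/2}(\hat X_k-\hat X_{k-1}),\quad 1\le k\le N,\]
where $N\sim\sqrt n$ is the largest index for which $\hat X_N$ is defined. Let $\hat\sigma_t$ be the median of $|\zeta_k|/\Phi^{-1}(3/4)$ over the $2\lceil n^{1/4}\rceil+1$ indices $k$ nearest to $tn/n_3$. Both estimators are clipped to $[1/L,L]$. Inserting them in \eqref{units} gives $\hat\rho_t$ and $\hat\tau_t$.

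The following consideration motivates the statistic for ask quotes. Use the units \eqref{units}, and suppose that the price drops by $T^2/2$ at time zero. A continuous path which imitates the drop must descend before time zero, leaving a region without quotes above it. The cheapest such path is a parabola on $[-T,0]$. Its Brownian energy and the empty area are both $T^3/6$. This gives the probability $e^{-T^3/3}=n^{-2/3}$, roughly the reciprocal of the number of possible positions. After time zero, the path can postpone part of its descent by following the lower convex hull of the quotes.

We therefore compare an average of block minima on one side of a point $i$ with an average of tilted minima on the other side. With all estimators evaluated at $i/n$, let
\[b=\nu\Big\lceil\frac{nT\hat\tau}{K\nu}\Big\rceil,\qquad v_j=\frac jK\,\frac{T\hat\rho}{\hat\tau},\]
\begin{equation}\label{D}
D_i^-=\frac1K\sum_{k=1}^K\ \min_{(k-1)b\le r<kb}Y_{i-r}\;-\;\frac1K\sum_{j=1}^K\ \min_{1\le r\le b}\Big(Y_{i+r}+v_j\frac rn\Big).
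\end{equation}

With both sides of the book, a drop shows up as bid quotes which exceed ask quotes recorded slightly later. Set $\lambda=n^{1/3}T^{3/2}$, $w_j=j\lambda\hat\sigma^2_{i/n}$ and
\begin{equation}\label{Dt}
\tilde D_i^-=\lambda\sum_{j=1}^K\Big(\max_{0\le r\le n_2}\Big(\tilde Y_{i-r}-w_j\frac rn\Big)-\min_{0\le r\le n_2}\Big(Y_{i+r}+w_j\frac rn\Big)\Big)_+ .
\end{equation}
This does not involve $\hat\eta$. The statistics $D_i^+$ and $\tilde D_i^+$ for upward jumps arise by interchanging $i-r$ and $i+r$. The scan statistics are
\[V_n^{(1)}=\max_{i,\pm}\frac{TD_i^\pm}{\hat\rho_{i/n}}-L-T^{5/4},\qquad V_n^{(2)}=\max_{i,\pm}\tilde D_i^\pm-\ell-T^{5/4},\]
where $i$ runs through the multiples of $\nu$ for which the required quotes exist. They tend to $-\infty$ under $H_0$. To reach a prescribed level without randomization, we add a statistic of Lee--Mykland type on the coarse grid,
\[G_n=\sqrt{2\log N}\max_{1\le k\le N}\frac{|\zeta_k|}{\hat\sigma_{kn_3/n}}-2\log N+\tfrac12\log(\pi\log N).\]
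Our test statistics are
\begin{equation}\label{stat}
\mathcal T_n^{(m)}=\max\{G_n,V_n^{(m)}\},\qquad m=1,2.
\end{equation}

\subsection{Uniformly consistent estimation of the nuisance parameters}
Because they are medians, the estimators tolerate a jump of any size.
\begin{prop}\label{P1}
Grant Assumptions \ref{A1} and \ref{A2}, and let $J_t=\delta_n\1\{t\ge\theta_n\}$ with arbitrary $\delta_n$ and $\theta_n$. Then, for some $\varsigma>0$,
\[\sup_{t\in[0,1]}|\hat\sigma_t/\sigma_t-1|=\OP(n^{-\varsigma}),\qquad \hat\eta/\eta-1=\OP(1/L).\]
\end{prop}

\subsection{Asymptotic results on the power of jump tests}
Let $\Pi$ be a Poisson point process with unit intensity on $(0,\infty)^2$. Its lower convex hull is described by
\[M(v)=\inf_{(u,y)\in\Pi}(y+vu),\qquad v\ge0.\]
Let $(\tilde\Pi,\tilde M)$ be an independent copy, and define
\[R=\int_0^1M(v)\,dv,\qquad S=\int_0^\infty\big(1-M(v)-\tilde M(v)\big)_+\,dv,\]
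\[p_1(x)=\E\big[\Phi\big(\sqrt3(x-R)\big)\big],\qquad p_2(x)=\P(x^3S>1).\]
For $\alpha\in(0,1)$, let $q_{1-\alpha}=-\log(-\log(1-\alpha))$. We take $x\in\R$ if $m=1$, and $x>0$ if $m=2$.

\begin{theo}\label{T1}
Grant Assumptions \ref{A1} and \ref{A2}, and let $m\in\{1,2\}$.
\begin{enumerate}
\item[(i)] Under $H_0$, $\P(\mathcal T_n^{(m)}\le z)\to\exp(-e^{-z})$ for all $z\in\R$. Hence the test which rejects if $\mathcal T_n^{(m)}>q_{1-\alpha}$ has asymptotic level $\alpha$.
\item[(ii)] Let $J_t=\delta_n\1\{t\ge\theta_n\}$, with deterministic times $\theta_n$ in a compact subset of $(0,1)$. Let $\delta_n$ be random with a deterministic sign and $|\delta_n|\ge\delta_n^{(m)}(x)$, where $\sigma=\sigma_{\theta_n}$ in \eqref{d1} and \eqref{d2}. Then
\[\liminf_{n\to\infty}\P\big(\mathcal T_n^{(m)}>q_{1-\alpha}\big)\ge\alpha+(1-\alpha)\,p_m(x).\]
\item[(iii)] Let $J=J^n$ be any c\`adl\`ag processes with a jump $\delta_n$ at a possibly random time $\theta_n$. Suppose that $\P(n^{-1/2}\le\theta_n\le1-n^{-1/2})\to1$ and that $n^{1/3}L^{-3}|\delta_n|\to\infty$ in probability. Suppose also that the oscillations of $J^n$ on $[\theta_n-n^{-2/3}L^2,\theta_n)$ and on $[\theta_n,\theta_n+n^{-2/3}L^2]$ are $\oP(|\delta_n|)$. Then the power tends to one. For this part, the volatility need only be locally bounded.
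\end{enumerate}
\end{theo}
Part (iii) covers every fixed jump component with a jump in $(0,1)$, whatever its activity. The bound in (ii) cannot be improved, even by tests which know the volatility, the noise law and the size and sign of the jump.

\begin{theo}\label{T2}
Let $C_t=\sigma W_t$ with constant $\sigma>0$, and let the errors be exponential with rate $\eta$. Fix $m$, $x$, a sign, and a compact interval $\Theta\subset(0,1)$ of length $|\Theta|>0$. Write $\E_\theta$ for the expectation under $J_t=\pm\delta_n^{(m)}(x)\1\{t\ge\theta\}$, and $\E_{H_0}$ for that under $H_0$. Every sequence of possibly randomized tests $\psi_n$ based on $m$ sides with $\limsup_n\E_{H_0}[\psi_n]\le\alpha$ satisfies
\[\limsup_{n\to\infty}\frac1{|\Theta|}\int_\Theta\E_\theta[\psi_n]\,d\theta\le\alpha+(1-\alpha)\,p_m(x).\]
\end{theo}
Since Theorem \ref{T1}(ii) holds along arbitrary sequences, the two theorems give the following.
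\begin{cor}
In the model of Theorem \ref{T2}, the smallest power of the test \eqref{stat} over jump times in $\Theta$ and absolute jump sizes of at least $\delta_n^{(m)}(x)$ converges to $\alpha+(1-\alpha)p_m(x)$. No test of asymptotic level $\alpha$ based on $m$ sides has a larger limit superior.
\end{cor}

The function $p_1$ is the distribution function of $R+Z/\sqrt3$, with an independent standard normal $Z$. For a downward jump, $Z$ comes from the price path before the jump and $R$ from the lowest quotes just after it. The two effects have the same order. We have $\E[R]=\sqrt{2\pi}/3$, and $R$ is positive and non-degenerate. By Cram\'er's decomposition theorem, $p_1$ is therefore not a normal distribution function.

The function $p_2$ is continuous and lies strictly between $0$ and $1$ on all of $(0,\infty)$, see Lemma \ref{L1}. Thus the joint problem has no sharp threshold. Moreover, $p_1(x)\to0$ as $x\to-\infty$, while $\delta_n^{(2)}/\delta_n^{(1)}$ is of order $L^{-1/3}$. Hence ask quotes alone have minimax power $\alpha$ against jumps of size at least \eqref{d2}. By symmetry, the same is true for bid quotes alone.

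In \eqref{stat}, the component $G_n$ supplies the Gumbel calibration and the scan supplies the power. Theorem \ref{T2} shows that no other use of the level $\alpha$ does better. One might want to calibrate with the statistic of BHR instead. The next result explains why we do not.

\begin{prop}\label{P2}
Consider the model of Theorem \ref{T2} under $H_0$, with $\sigma\eta\le1$. Let $\bar N$ be the largest integer with $h_n:=(\bar N+1)^{-1}\ge2\log(2\bar N)n^{-2/3}$. Let $m_{k,n}$ be the minimum of the ask quotes in $(kh_n,(k+1)h_n)$, and let $B_n=2\log(2\bar N)-\log(\pi\log(2\bar N))$. There is an absolute constant $c>0$ such that, with $y=(\sigma\eta)^{-1/3}$ and for all $z\in\R$,
\[\liminf_{n\to\infty}\P\Big(n^{1/3}\max_{1\le k\le\bar N}\frac{|m_{k,n}-m_{k-1,n}|}{\sigma}-B_n>z\Big)\ge1-\exp\big(-c\,y^{-2}e^{y-z}\big).\]
\end{prop}
This is the statistic of Theorem 2 in BHR with the true volatility in place of its estimator, which is the version to which their proof reduces. The bound tends to one as $\sigma\eta\to0$, so the standard Gumbel limit cannot hold for all parameters. The reason is that the noise moves each block minimum by an amount of order $n^{-1/3}$. This is negligible for a single block, but it is the scale on which the maximum fluctuates. The proposition does not concern large values of $\sigma\eta$, such as those in their simulations.

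\section{Conclusion}\label{sec:3}
Under one-sided noise, the optimal power of global jump tests can be computed exactly and attained without knowing the volatility or the noise level. For one side of the book, it changes within a narrow window and depends on a Gaussian variable and a Poisson convex hull. Comparing bids with asks reduces the detectable jump size by a factor of order $(\log n)^{1/3}$.

Optimality is meant in the minimax sense over Assumptions \ref{A1} and \ref{A2}, with exponential noise being least favorable. Other noise laws may have features which a specialized test can exploit. The results are asymptotic and the remainders decay only logarithmically. We have not studied finite samples, where the margin $T^{5/4}$ would need a separate calibration. The power envelopes for dependent noise and for the general tail parameter of \citet{BGJ} are not determined here.

\section{Proofs}\label{sec:4}
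\subsection{Crucial lemmas on tilted minima}
Let $M^A$ and $\tilde M^A$ be defined like $M$ and $\tilde M$, using only points with $u\le A$. Put
\[S(x)=\int_0^\infty\big(x-M(v)-\tilde M(v)\big)_+\,dv.\]
A \emph{profile} is a function $f(u)=\max_{j\le k}(z_j-c_ju)_+$ on $[0,\infty)$, with $k\in\mathbb N$ and rational $z_j\ge0$, $c_j>0$. There are countably many profiles. We write $\mathcal E(f)=\frac12\int_0^\infty f'(u)^2du$, and we say that $f$ is \emph{below} $\Pi$ if $y\ge f(u)$ for all $(u,y)\in\Pi$.

\begin{lem}\label{L1}
\begin{enumerate}
\item[(a)] Almost surely, $M$ is continuous and strictly increasing from $M(0)=0$ to $\infty$, and $M^A\downarrow M$ as $A\to\infty$.
\item[(b)] $S(x)$ has the law of $x^3S$. This law has no atoms, and $0<p_2(x)<1$ for all $x>0$.
\item[(c)] Almost surely, for every rational $c>0$ and every $\eps>0$ there is a profile $f$ below $\Pi$ with
\[M(c)-\eps\le f(0)\le M(c),\qquad cf(0)-\mathcal E(f)\ge\int_0^cM(v)\,dv-\eps.\]
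\end{enumerate}
\end{lem}
\begin{proof}
(a) As an infimum of increasing affine functions, $M$ is concave and non-decreasing. For $v>0$, every triangle $\{y+vu\le z\}$ contains finitely many points. So the infimum is attained at a point with $u>0$, which gives strict monotonicity. The limits at $0$ and $\infty$ follow from $\P(M(v)>z)=e^{-z^2/(2v)}$. The convergence of $M^A$ is clear.

(b) The map $(u,y)\mapsto(u/x,xy)$ preserves the law of $\Pi$ and turns $M(v)$ into $xM(v/x^2)$. This gives the scaling. Let $u_1$ be the smallest abscissa among the points of $\Pi$ with $y<1$. It is exponentially distributed and independent of these points shifted to the left by $u_1$. Let $M^\circ$ be the function $M$ of the shifted points. Then
\[S=\int_0^\infty\big(1-vu_1-M^\circ(v)-\tilde M(v)\big)_+\,dv.\]
The integrand is positive for small $v$. Thus $S$ is strictly decreasing in $u_1$ and has no atoms. Moreover, $S\le1/(2u_1)$. If both processes have a point in $(0,\eps)\times(0,1/4)$, then $S\ge1/(16\eps)$. So $S$ takes arbitrarily small and large values with positive probability.

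(c) Take $c_j=cj/k$ and rational $z_j\ge0$ with $M(c_j)-1/k\le z_j\le M(c_j)$. The resulting profile is below $\Pi$, and $f(0)\in[M(c)-1/k,M(c)]$. It is convex with $-c\le f'\le0$, so for $v>0$
\[\min_{u\ge0}\big(f(u)+vu\big)=f(0)-\int_0^\infty\big(|f'(u)|-v\big)_+\,du.\]
The right-hand side integrates over $v\in(0,c]$ to $cf(0)-\mathcal E(f)$. The left-hand side is non-negative, and it is at least $z_j$ for $v\ge c_j$. Therefore $cf(0)-\mathcal E(f)\ge\frac ck\sum_{j<k}z_j$, which tends to $\int_0^cM$ as $k\to\infty$.
\end{proof}

For $s>0$ and a sequence $(\epsilon_r)_{r\ge0}$ of errors, define
\[M_s^A(v)=\min_{0\le r\le A/(\eta s)}\big(\epsilon_r/s+v\eta sr\big),\qquad \mathcal B_s(f)=\{\epsilon_r\ge sf(\eta sr)\text{ for all }r\ge0\}.\]
\begin{lem}\label{L2}
As $s\downarrow0$, $M_s^A$ converges in law to $M^A$ in the space of continuous functions on any compact interval. For finitely many profiles $f$, the indicators of $\mathcal B_s(f)$ converge jointly in law to those of the events $\{f\text{ is below }\Pi\}$.
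\end{lem}
\begin{proof}
For continuous $f\ge0$, Assumption \ref{A1} and a Riemann sum give
\[\prod_{0\le r\le A/(\eta s)}\big(1-F(sf(\eta sr))\big)\to\exp\Big(-\int_0^Af(u)\,du\Big).\]
The same holds with the left limits of $F$. With $f(u)=\max_j(z_j-c_ju)_+$ for arbitrary $z_j,c_j\ge0$, this is the convergence of the joint survival function of $(M_s^A(c_j))_j$. Tightness follows since $M_s^A$ is $A$-Lipschitz. A maximum of profiles is a profile and has compact support. Hence the probabilities of all intersections of the events $\mathcal B_s(f)$ converge, and inclusion-exclusion gives the second claim.
\end{proof}

\subsection{Uniformly consistent estimation of the nuisance parameters}
We decrease $\gamma$ so that $\gamma\le1/2$ and the running H\"older seminorm of $\sigma$ is continuous. By localization \citep[Sec.\ 4.4.1]{JP}, we may then assume for a constant $\kappa$ that
\[|a_t|\le\kappa,\qquad \kappa^{-1}\le\sigma_t\le\kappa,\qquad |\sigma_t-\sigma_{t'}|\le\kappa|t-t'|^\gamma.\]
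The exponential inequality for continuous martingales and a union bound yield a constant $\kappa'$ and events $\Omega_n\in\mathcal F_1$ with $\P(\Omega_n)\to1$ on which, for all multiples $t'<t$ of $1/n$ in $[0,1]$,
\begin{equation}\label{mod}
\begin{aligned}
|C_t-C_{t'}|+|W_t-W_{t'}|&\le\kappa'\sqrt{(t-t')L},\\
|C_t-C_{t'}-\sigma_{t'}(W_t-W_{t'})|&\le\kappa'(t-t')^{1/2+\gamma}\sqrt L.
\end{aligned}
\end{equation}
For deterministic $k\ge n^{1/6}$, we have $(n+1)(1-F(2L/(\eta k)))^k\to0$. Hence
\begin{equation}\label{run}
\max_i\ \min_{0\le r<k}\epsilon_{i+r}=\OP(L/k),
\end{equation}
and the same holds for $(\tilde\epsilon_i)$.

\begin{proof}[Proof of Proposition \ref{P1}]
Let $\xi_k=(n/n_3)^{1/2}(W_{kn_3/n}-W_{(k-1)n_3/n})$. These variables are i.i.d.\ standard normal. The jump affects at most two of the $\zeta_k$. By \eqref{mod} and \eqref{run}, uniformly over the others,
\begin{equation}\label{zeta}
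\zeta_k=\sigma_{(k-1)n_3/n}\,\xi_k+\OP\big(n^{-\gamma/2}\sqrt L+n^{-1/12}L\big).
\end{equation}
Within the window used for $\hat\sigma_t$, the volatility differs from $\sigma_t$ by $O(n^{-\gamma/4})$. Also $\max_k|\xi_k|=\OP(\sqrt L)$. Changing two entries moves a median by at most two ranks. Consider the order statistics of the $|\xi_k|$ in a window whose rank is within two of the median. By Hoeffding's inequality, they deviate from $\Phi^{-1}(3/4)$ by more than $n^{-1/10}$ with probability $O(\exp(-cn^{1/20}))$, for some $c>0$. A union bound over the at most $n$ windows proves the first claim.

Let $e$ be the minimum of $n_1$ errors. Uniformly in $0<y\le L$, Assumption \ref{A1} gives $\P(\eta n_1e>y)=\exp(-y(1+O(1/L)))$. So the law of $\eta n_1e$ has Kolmogorov distance $O(1/L)$ from the standard exponential law. The absolute difference of two independent standard exponential variables is again standard exponential. Hence the same bound holds for $\eta n_1|e-e'|$, with an independent copy $e'$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of these variables over all pairs of blocks is within $\OP(1/L)$ of the exponential one. The continuous price changes each entry by at most $\OP(n_1\sqrt{n_1L/n})=\oP(1/L)$, uniformly, and the jump changes at most one entry. The median is therefore $\log2+\OP(1/L)$. The clipping is inactive with probability tending to one.
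\end{proof}

Proposition \ref{P1} implies that, uniformly in $i$ and with all quantities evaluated at $i/n$,
\begin{equation}\label{plug}
\frac{\hat\rho}{\rho},\quad\frac{\hat\tau}{\tau},\quad\frac{Kb}{nT\tau}\quad\text{are all }1+\OP(1/L).
\end{equation}
Together with \eqref{zeta}, it also shows that, uniformly over the indices not affected by the jump,
\begin{equation}\label{zeta2}
|\zeta_k|/\hat\sigma_{kn_3/n}=|\xi_k|+\oP(1/L).
\end{equation}

\subsection{Asymptotic distribution under the null hypothesis}
By \eqref{zeta2} and the classical limit for the maximum of $N$ absolute standard normal variables, $G_n$ converges in law to the standard Gumbel distribution. For Theorem \ref{T1}(i), it remains to show that $V_n^{(m)}\to-\infty$ in probability.

We use two elementary facts. For any intervals $I_1,\dots,I_K$, the bound $|I_j\cap I_k|\le|I_{\max(j,k)}|$ gives
\begin{equation}\label{sq}
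\frac12\int\Big(\sum_{j=1}^K\1_{I_j}\Big)^2dt\le\sum_{j=1}^Kj\,|I_j|.
\end{equation}
For a deterministic step function $\phi$, the variable
\[U(\phi)=-\int\phi\sigma\,dW-\frac12\int\phi^2\sigma^2dt\]
satisfies $\E[e^{U(\phi)}]\le1$.

\emph{Ask quotes.} Choose $c_0$ such that, for large $n$, $F(y)\ge\eta(1-c_0/L)y$ for all $y\le2n^{-1/4}$. This includes negative $y$. Put $\eta'=\eta(1-c_0/L)(1-1/L)$. For a block $I$ of $b$ consecutive indices with $\nu\le b\le n^{1/3}L^2$, let $\bar C_I$ be the average of $C_{l/n}$ over $l\in I$, and let
\[e_I=\min\Big\{\min_{l\in I}Y_l-\bar C_I,\ n^{-1/4}\Big\}.\]
On $\Omega_n$ we have $|C_{l/n}-\bar C_I|\le n^{-1/4}$ for $l\in I$ and large $n$. For $0\le y<n^{-1/4}$, it follows that on $\Omega_n$
\[\P(e_I>y\,|\,\mathcal F_1)\le\exp\Big(-\sum_{l\in I}F\big(y+\bar C_I-C_{l/n}\big)\Big)\le\exp\big(-\eta(1-c_0/L)\,by\big).\]
Consequently $\E[\exp(\eta'be_I)\,|\,\mathcal F_1]\le L$ on $\Omega_n$. By \eqref{mod} and \eqref{run}, with probability tending to one the truncation at $n^{-1/4}$ is inactive for all such blocks.

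Call $(i,b,r_1,\dots,r_K)$ a \emph{configuration} if all entries are multiples of $\nu$, $\nu\le b\le n^{1/3}L^2$, $0\le r_j\le b$, and the indices from $i-Kb+1$ to $i+b$ lie in $\{0,\dots,n\}$. The number of configurations is at most
\[(n/\nu+1)(L^5+1)^{K+1}=\exp\big(\ell+O(K\log L)\big).\]
To each one we attach the $K$ blocks of the first average in \eqref{D}, the number $\mu=\eta'Kb$, and the function
\[\phi=\frac{\mu}{Kb}\sum_{r=0}^{Kb-1}\1_{((i-r)/n,\,i/n]}+\frac\mu K\sum_{j=1}^K\1_{(i/n,\,(i+r_j)/n]}.\]
Errors in disjoint blocks are independent given $\mathcal F_1$. Summing over the $K$ blocks $I$, we thus have
\[\E\Big[\1_{\Omega_n}\exp\Big(U(\phi)+\eta'b\sum_Ie_I\Big)\Big]\le L^K.\]
Markov's inequality and a union bound give, simultaneously for all configurations,
\begin{equation}\label{union}
U(\phi)+\eta'b\sum_Ie_I\le\ell+\OP(K\log L).
\end{equation}

Now take any center $i$ with its data-dependent $b$. Because of the clipping, $b\le n^{1/3}L^2$ for large $n$. Let $r_j$ be the minimizer in the $j$th tilted minimum of \eqref{D}, rounded down to a multiple of $\nu$. This defines a configuration. All remainders below are uniform in $i$, and $\sigma,\rho,\tau$ without an index are evaluated at $i/n$. By \eqref{plug} and $n\eta\rho\tau=1$,
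\[\mu=(T/\rho)\big(1+\OP(1/L)\big).\]
Since the errors are non-negative, \eqref{mod} shows that the $j$th tilted minimum is at least
\[C_{(i+r_j)/n}+v_jr_j/n-\kappa'\sqrt{\nu L/n}.\]
Here $\mu\sqrt{\nu L/n}=\OP(T/L)$. Also $\int\phi\,|a|\,dt=\oP(1)$. Writing each block minimum as $\bar C_I+e_I$, we obtain
\begin{equation}\label{Dbound}
\mu D_i^-\le-\int\phi_t\sigma_t\,dW_t+\eta'b\sum_Ie_I-\frac\mu K\sum_{j=1}^Kv_j\frac{r_j}n+\oP(1).
\end{equation}
The part of $\phi$ to the left of $i/n$ has squared integral at most $\mu^2Kb/(3n)$. For the part to the right we use \eqref{sq}. This gives
\[\frac12\int\phi_t^2\sigma_t^2\,dt\le\big(1+\OP(1/L)\big)\Big(\frac{\sigma^2\mu^2Kb}{6n}+\frac\mu K\sum_{j=1}^K\frac{j\sigma^2\mu}{K}\,\frac{r_j}n\Big).\]
The first term in the last bracket equals $(T^3/6)(1+\OP(1/L))$. Since $\sigma^2/\rho=\rho/\tau$, we have $j\sigma^2\mu/K=v_j(1+\OP(1/L))$. Moreover, $\mu v_Kb/n=\OP(T^2)$. Hence
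\[\frac12\int\phi_t^2\sigma_t^2\,dt\le\frac{T^3}6+\frac\mu K\sum_{j=1}^Kv_j\frac{r_j}n+\OP(1).\]
Combining this with \eqref{union} and \eqref{Dbound} yields
\[\mu D_i^-\le\ell+T^3/6+\OP(K\log L)=L+\OP(K\log L).\]
The same bound follows for $TD_i^-/\hat\rho$. For $D_i^+$, we reflect $\phi$ about $i/n$ and change its sign. The function is still deterministic for each configuration, so the argument is the same. Since $K\log L=o(T^{5/4})$, we conclude that $V_n^{(1)}\to-\infty$.

\emph{Bid and ask quotes.} For each positive summand in \eqref{Dt}, let $r_j'$ and $r_j$ be the maximizer and the minimizer, rounded down to multiples of $\nu$. For the other summands put $r_j'=r_j=0$. Set
\[I_j=\big((i-r_j')/n,\,(i+r_j)/n\big],\qquad\phi=\lambda\sum_{j=1}^K\1_{I_j}.\]
We have $\tilde Y_l\le C_{l/n}\le Y_l$, and the rounding costs $O(K\lambda\sqrt{\nu L/n})=O(T^{-1/2})$ on $\Omega_n$. The drift contributes $o(1)$. By \eqref{sq},
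\[\tilde D_i^-\le-\int\phi\sigma\,dW-\lambda^2\hat\sigma_{i/n}^2\sum_{j=1}^Kj|I_j|+\oP(1)\le-\int\phi\sigma\,dW-\frac{\hat\sigma_{i/n}^2}2\int\phi^2dt+\oP(1).\]
As $\int\phi^2dt=O(T^5)$, Proposition \ref{P1} shows that the right-hand side is $U(\phi)+\oP(1)$, uniformly in $i$. For $\tilde D_i^+$, the same holds with a function of the form $-\phi$. All these functions lie in a deterministic set of size at most
\[2(n/\nu+1)(n_2/\nu+1)^{2K}=\exp\big(\ell+O(K\log L)\big).\]
A union bound gives $\max_{i,\pm}\tilde D_i^\pm\le\ell+\OP(K\log L)$. Thus $V_n^{(2)}\to-\infty$, and Theorem \ref{T1}(i) is proved.\qed

\subsection{Proofs of the power and the consistency of the tests}
\begin{proof}[Proof of Theorem \ref{T1}(ii)]
We consider a downward jump. Let $i^*=\lceil n\theta_n\rceil$ be the first index after the jump, and let $i$ be the largest multiple of $\nu$ with $i<i^*$. For an upward jump, take the smallest multiple with $i\ge i^*$ and interchange left and right in Steps 1 and 2.

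Put $k^*=\lfloor i^*/n_3\rfloor-1$ and $\vartheta=k^*n_3/n$. In this proof $\sigma,\rho,\tau$ are evaluated at $\vartheta$, so they are $\mathcal F_\vartheta$-measurable. They differ from their values and estimates at $\theta_n$ and $i/n$ by factors $1+\OP(1/L)$. Fix $A>0$. Since $i$ is deterministic, Doob's inequality gives, for any constant $c$,
\begin{equation}\label{doob}
\sup_{|t-i/n|\le cn^{-2/3}}|C_t-C_{i/n}|=\OP(n^{-1/3}).
\end{equation}

\emph{Step 1: ask quotes.} Let $s=\rho\sqrt T$ and
\[\beta(u)=(T\tau)^{-1/2}\big(W_{i/n-uT\tau}-W_{i/n}\big),\qquad0\le u\le2.\]
For large $n$, and given $\mathcal F_\vartheta$, this is a standard Brownian motion independent of the noise. Note that $\sigma\sqrt{T\tau}=s$. By \eqref{mod}, uniformly in $0\le r<Kb$,
\[Y_{i-r}\ge C_{(i-r)/n}=C_{i/n}+s\,\beta\big(r/(nT\tau)\big)+\oP(s).\]
We have $K\to\infty$ and $Kb/(nT\tau)\to1$ in probability. By the uniform continuity of $\beta$, the first average in \eqref{D} is therefore at least
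\[C_{i/n}+s\Big(\int_0^1\beta(u)\,du+\oP(1)\Big).\]

In the tilted minima, we keep only the indices $i^*+r$ with $0\le r\le A/(\eta s)$. They are admissible with probability tending to one, because $\nu+A/(\eta s)=O(n^{1/3}T^{-1/2})$ while $b$ is of order $n^{1/3}$. By \eqref{doob}, the price at these indices is $C_{i/n}-|\delta_n|+\oP(s)$. The offset $i^*-i\le\nu$ contributes at most $v_K\nu/n=\oP(s)$. Finally, $v_j/n=(j/K)\eta s^2(1+\OP(1/L))$.

Form $M_s^A$ from $(\epsilon_{i^*+r})_{r\ge0}$. It is $A$-Lipschitz, so the second average in \eqref{D} is at most
\[C_{i/n}-|\delta_n|+s\Big(\int_0^1M_s^A(v)\,dv+\oP(1)\Big).\]
We also have $|\delta_n|\ge\rho T^2/2+s(x+\oP(1))$. Using $T^3/2=L$, we arrive at
\begin{equation}\label{pow1}
V_n^{(1)}\ge T^{3/2}\big(\Xi_n^A+\oP(1)\big),\qquad\Xi_n^A=x+\int_0^1\beta(u)\,du-\int_0^1M_s^A(v)\,dv.
\end{equation}
The first integral is $\mathcal N(0,1/3)$. By Lemma \ref{L2}, the conditional law of $\Xi_n^A$ given $\mathcal F_\vartheta$ converges weakly to the law of $\Xi^A=x+Z/\sqrt3-\int_0^1M^A$. The convergence is uniform, since the conditional law depends only on $s$, and $s\to0$ uniformly. By Lemma \ref{L1}, $\Xi^A$ increases to $\Xi=x+Z/\sqrt3-R$ as $A\to\infty$, and $\P(\Xi>0)=p_1(x)$.

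\emph{Step 2: bid and ask quotes.} Let $s=\rho\ell^{1/3}$. Form $M_s^A$ as above and $\tilde M_s^A$ from $(\tilde\epsilon_{i-r})_{r\ge0}$. Put $c_n=\lambda\hat\sigma_{i/n}^2/(n\eta s^2)$, so that $w_j/n=jc_n\eta s^2$. This number is of exact order $T^{-1/2}$ in probability. Hence $c_n\to0$ and $Kc_n\to\infty$. Moreover, $\lambda s=\ell c_n(1+\oP(1))$.

We restrict the maxima and minima in \eqref{Dt} to the indices which enter $\tilde M_s^A$ and $M_s^A$. Using \eqref{doob} and $w_K\nu/n=\oP(s)$, we get
\[\tilde D_i^-\ge\lambda s\sum_{j:\,jc_n\le A}\big(x-M_s^A(jc_n)-\tilde M_s^A(jc_n)-\oP(1)\big)_+,\]
with a remainder which is uniform in $j$. The summands come from a $2A$-Lipschitz function, so
\begin{equation}\label{pow2}
V_n^{(2)}\ge\ell\big(\Xi_n^A+\oP(1)\big),\qquad\Xi_n^A=\int_0^A\big(x-M_s^A(v)-\tilde M_s^A(v)\big)_+\,dv-1.
\end{equation}
As before, the conditional law of $\Xi_n^A$ converges uniformly to that of a variable $\Xi^A$, defined in the same way with $M^A$ and $\tilde M^A$. Here $\Xi^A$ increases to $\Xi=S(x)-1$, and $\P(\Xi>0)=p_2(x)$.

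\emph{Step 3: combination with $G_n$.} Let $G_n^*$ be defined like $G_n$, with $|\xi_k|$ in place of $|\zeta_k|/\hat\sigma_{kn_3/n}$ and without the indices $k^*+1,k^*+2,k^*+3$. These include all indices affected by the jump. By \eqref{zeta2}, $G_n\ge G_n^*+\oP(1)$, and $G_n^*$ has the standard Gumbel limit. From \eqref{pow1} or \eqref{pow2}, for every $\eps>0$,
\[\P\big(\mathcal T_n^{(m)}\le q_{1-\alpha}\big)\le\P\big(G_n^*\le q_{1-\alpha}+\eps,\ \Xi_n^A\le\eps\big)+o(1).\]
The variable $\Xi_n^A$ depends only on $\sigma_\vartheta$, the noise, and the increments of $W$ on $[\vartheta,\vartheta+3n_3/n]$. The $\xi_k$ with $k\le k^*$ are $\mathcal F_\vartheta$-measurable. Those with $k>k^*+3$ are independent of $\mathcal F_\vartheta$ and $\Xi_n^A$ jointly. Conditioning on $\mathcal F_\vartheta$ and applying the portmanteau theorem, we bound the limit superior of the right-hand side by
\[\exp\big(-e^{-q_{1-\alpha}-\eps}\big)\,\P(\Xi^A\le\eps).\]
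Letting $\eps\downarrow0$ and then $A\to\infty$ gives $(1-\alpha)(1-p_m(x))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(iii)]
Choose the center next to the jump as above, according to its sign. The clipping ensures that, for large $n$,
\[\hat\rho\le n^{-1/3}L,\qquad b\ge\tfrac12n^{1/3}L^{-4/3},\qquad Kb+\nu\le n^{1/3}L^2.\]
The first line of \eqref{mod} needs only bounded coefficients. It shows that $C$ varies by $\OP(n^{-1/3}L^{3/2})$ over the windows in use. By \eqref{run}, the relevant minima of the errors are $\OP(n^{-1/3}L^{7/3})$. The tilts satisfy $v_Kb/n=O(n^{-1/3}L^{4/3})$ and $w_1n_2/n=O(n^{-1/3}L^{5/2})$. All these terms are $\oP(|\delta_n|)$, as are the oscillations of $J^n$ on either side of $\theta_n$. For the appropriate sign, we obtain $D_i^\pm\ge|\delta_n|(1-\oP(1))$. Keeping only $j=1$, we also obtain $\tilde D_i^\pm\ge\lambda|\delta_n|(1-\oP(1))$. Hence $V_n^{(m)}\to\infty$ in probability.
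\end{proof}

\subsection{Proof of the power envelope}
We prove Theorem \ref{T2}. Measure price and time in the units $\rho$ and $\tau$. Then $C$ is a standard Brownian motion, again denoted by $W$. The observation times have spacing $\Delta=1/(n\tau)=\eta\rho$, and the errors are exponential with rate $\Delta$. The absolute jump size is $d=T^2/2+x\sqrt T$ for $m=1$, and $d=x\ell^{1/3}$ for $m=2$.

\emph{Step 1: reduction to one segment.} The law of the data depends on $\theta$ only through $j=\lceil n\theta\rceil$. Up to an error $O(1/n)$, the average over $\Theta$ is an average over consecutive integers $j$. Put $n_*=\lceil T/\Delta\rceil+1$, and split these integers into residue classes modulo $2n_*$. The smallest class has $N_0$ elements, where $N_0$ is of order $n^{2/3}/T$.

Fix a class, with $N'\ge N_0$ elements. To each $j$ in it, attach the segment $\{j-n_*+1,\dots,j+n_*\}$. These segments are disjoint and adjacent. We reveal the efficient price at all indices $j\pm n_*$, which can only enlarge the class of tests. Let $\mathcal Y_j$ consist of the quotes in the segment and the price at its right end, each minus the price at index $j-n_*$.

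Under $H_0$, the $\mathcal Y_j$ are i.i.d.\ with some law $P$. A jump at $j$ changes the law of $\mathcal Y_j$ to some $Q$. It preserves independence and the laws of the other segments. The data before the first segment, and the data after the last one taken relative to its end point, are independent of the $\mathcal Y_j$ and have the same law under all these hypotheses. Within a segment, the latent price vectors have equivalent Gaussian laws. So $\mathcal L=dQ/dP$ exists. Put $\mathcal A=\{\mathcal L>N_0/L\}$. By Markov's inequality,
\begin{equation}\label{PA}
P(\mathcal A)\le L/N_0=\exp\big(-\ell+O(\log L)\big).
\end{equation}
Under $H_0$, the truncated average $\bar{\mathcal L}=\frac1{N'}\sum_j(\mathcal L\1_{\mathcal A^c})(\mathcal Y_j)$ has mean $1-Q(\mathcal A)$ and variance at most $1/L$. The average error of the second kind over the class is therefore at least
\[\E_{H_0}\big[(1-\psi_n)\bar{\mathcal L}\big]\ge\big(1-\E_{H_0}[\psi_n]\big)\big(1-Q(\mathcal A)\big)-L^{-1/2}.\]
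This bound is the same for all classes. It remains to prove that $\limsup_nQ(\mathcal A)\le p_m(x)$.

\emph{Step 2: a change of measure.} Consider a downward jump, and place the time origin at the first observation after it. On the observation grid, the jump component is $J(u)=-d\,\1\{u\ge0\}$, and the segment covers $[-T,T]$. We let $W$ start from zero at the left end of the segment. We also write $Q$ for the joint law of $W$ and the quotes under this alternative.

Let $g$ be a deterministic Lipschitz function which equals $J$ outside $(-T,T)$. Let $\mathcal B$ be the event that $W+g$ lies below all ask quotes of the segment and, if $m=2$, above all bid quotes. Given latent prices $(z_r)$, the density of the quotes is
\[\prod_r\Delta e^{-\Delta(y_r-z_r)}\1\{z_r\le y_r\}\quad(m=1),\qquad\prod_r\Delta^2e^{-\Delta(y_r-\tilde y_r)}\1\{\tilde y_r\le z_r\le y_r\}\quad(m=2).\]
To compute $P(\mathcal A)$, shift $W$ by $g$ with the Cameron--Martin formula. The paths $W+g$ and $W+J$ have the same end points. Where both are compatible with the quotes, the ratio of the two densities above is $\exp(\Delta\sum_r(g-J)(r\Delta))$ for $m=1$, and it is one for $m=2$. Discarding the remaining quotes, we obtain
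\[P(\mathcal A)\ge\E_Q\big[\1_{\mathcal A\cap\mathcal B}\,e^{-U_g}\big],\qquad U_g=\int g'\,dW+\frac12\int g'^2du+\1\{m=1\}\,\Delta\sum_r(J-g)(r\Delta).\]
In view of \eqref{PA}, for every $\eps>0$,
\begin{equation}\label{key}
Q\big(\mathcal A\cap\mathcal B\cap\{U_g\le\ell-\eps T^{3/2}\}\big)\le e^{\ell-\eps T^{3/2}}P(\mathcal A)\to0.
\end{equation}
For an upward jump, place the origin at the last observation before it, and replace each $g(u)$ below by $d+g(-u)$. The calculations are then the same.

For a profile $f$ and $\omega>0$, write $f_\omega(u)=\omega f(\omega u)$. Then $\mathcal E(f_\omega)=\omega^3\mathcal E(f)$. In the original units, the event that the ask errors at all times $r\Delta\ge0$ are at least $f_\omega(r\Delta)$ is the event $\mathcal B_{\omega\rho}(f)$ of Lemma \ref{L2}.

\emph{Step 3: ask quotes.} Fix a profile $f$. Let $\omega=\sqrt T$, $\chi=1+2(x-f(0))T^{-3/2}$ and
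\[g(u)=-\frac\chi2(u+T)_+^2\quad(u<0),\qquad g(u)=-d+f_\omega(u)\quad(u\ge0).\]
This function is continuous at zero. For large $n$, we have $g\le J$ on $u<0$, so $\mathcal B=\mathcal B_{\omega\rho}(f)$. The variable
\[Z=-\sqrt3\,T^{-3/2}\int_{-T}^0(u+T)\,dW_u\]
is standard normal. It is independent of the errors and does not depend on $f$. The three terms of $U_g$ satisfy
\begin{align*}
\int g'\,dW&=\chi T^{3/2}Z/\sqrt3+\OP(T^{3/4}),\\
\frac12\int g'^2du&=\chi^2T^3/6+T^{3/2}\mathcal E(f),\\
\Delta\sum_r(J-g)(r\Delta)&\le\chi T^3/6+o(1).
\end{align*}
Moreover, $(\chi^2+\chi)T^3/6=\ell+(x-f(0))T^{3/2}+O(1)$. With $\Gamma(f)=f(0)-\mathcal E(f)$, this gives
\[U_g\le\ell+T^{3/2}\big(x+Z/\sqrt3-\Gamma(f)+\oP(1)\big).\]
By \eqref{key}, for every $\eps>0$,
\[Q\big(\mathcal A\cap\mathcal B_{\omega\rho}(f)\cap\{x+Z/\sqrt3<\Gamma(f)-\eps\}\big)\to0.\]
Apply this to each member of a finite set $\mathfrak F$ of profiles. Lemma \ref{L2} yields
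\[\limsup_nQ(\mathcal A)\le\P\big(x+Z/\sqrt3\ge\Gamma(f)-\eps\ \text{ for all }f\in\mathfrak F\text{ below }\Pi\big).\]
Let $\mathfrak F$ increase to the set of all profiles. By Lemma \ref{L1}(c) with $c=1$, the supremum of $\Gamma(f)$ over the profiles below $\Pi$ is at least $R$. So the bound decreases to at most $\P(x+Z/\sqrt3\ge R-\eps)$. Letting $\eps\downarrow0$ gives $p_1(x)$.

\emph{Step 4: bid and ask quotes.} Call a pair $(f,\tilde f)$ of profiles \emph{good} if
\[f(0)+\tilde f(0)\ge x\qquad\text{and}\qquad\mathcal E(f)+\mathcal E(\tilde f)<1.\]
For a good pair, let $\omega=\ell^{1/3}$, $\chi=x/(f(0)+\tilde f(0))\le1$ and
\[g(u)=-\chi\tilde f_\omega(-u)\quad(u<0),\qquad g(u)=-d+\chi f_\omega(u)\quad(u\ge0).\]
Again $g$ is continuous. It lies below $J$ for $u<0$ and above $J$ for $u\ge0$. Hence only the bids before the jump and the asks after it can violate $\mathcal B$. Since $\tilde f$ is non-increasing, $\mathcal B$ contains $\mathcal B_{\omega\rho}(f)\cap\tilde{\mathcal B}_{\omega\rho}(\tilde f)$. Here the second event is formed from the bid errors before the jump, in reverse order. Furthermore,
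\[U_g\le\ell\big(\mathcal E(f)+\mathcal E(\tilde f)\big)+\OP(\sqrt\ell).\]
So \eqref{key} shows that $Q(\mathcal A\cap\mathcal B_{\omega\rho}(f)\cap\tilde{\mathcal B}_{\omega\rho}(\tilde f))\to0$. Exhausting the good pairs by finite sets and using Lemma \ref{L2}, we get
\[\limsup_nQ(\mathcal A)\le\P\big(\text{no good pair has }f\text{ below }\Pi\text{ and }\tilde f\text{ below }\tilde\Pi\big).\]

Such a pair exists almost surely on $\{S(x)<1\}$. To see this, let $v^*$ solve $M(v^*)+\tilde M(v^*)=x$, and take a rational $c>v^*$. Then $M(c)+\tilde M(c)>x$. For small $\eps$, Lemma \ref{L1}(c) provides $f$ below $\Pi$ and $\tilde f$ below $\tilde\Pi$ with $f(0)+\tilde f(0)\ge x$ and
\[\mathcal E(f)+\mathcal E(\tilde f)\le\int_0^c\big(M(c)+\tilde M(c)-M(v)-\tilde M(v)\big)\,dv+2\eps.\]
The integral tends to $S(x)$ as $c\downarrow v^*$, so the pair can be chosen good. Therefore $\limsup_nQ(\mathcal A)\le\P(S(x)\ge1)$, which equals $p_2(x)$ by Lemma \ref{L1}(b). This proves Theorem \ref{T2}.\qed

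\subsection{Proof of Proposition \ref{P2}}
Measure time in units of $n^{-2/3}$ and price in units of $\sigma n^{-1/3}$. The price becomes a standard Brownian motion $W$, observed with spacing $\Delta=n^{-1/3}$. The errors are exponential with rate $y^{-3}\Delta$, where $y\ge1$. The blocks have length $A=2\log(2\bar N)+o(1)$. The event in question occurs if $m_{k-1,n}-m_{k,n}>u$ for some $k$, where
\[u=B_n+z=A-\log(\pi A/2)+z+o(1).\]
Fix $k$, and move the origin of time and price to the point of the path between the two blocks. The two minima are then independent. Below, $c$ denotes positive absolute constants and $n$ is large.

Run the path backwards over the first block. Consider the event that it stays above $-y$ up to time $y^2$, exceeds $2y$ at that time, and stays above $y$ from then until time $A$. By scaling and the reflection principle, this has probability at least $cy/\sqrt A$. Given such a path, all quotes in the block exceed $y$ with probability at least $\exp(-y^{-3}\cdot2y(y^2+\Delta))\ge e^{-4}$. Hence
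\[\P(m_{k-1,n}>y)\ge cy/\sqrt A.\]

On the second block, $m_{k,n}<y-u$ follows from three independent events. First, $W_{A-1}\le y-u-2$. Second, the path rises by less than one on $[A-1,A]$. Third, some error in $(A-1,A)$ is smaller than one. The last two have joint probability at least $cy^{-3}$. For the first, we compute
\[\frac{(u-y+2)^2}{2(A-1)}=\log(2\bar N)-\log(\pi A/2)+z-y+\frac52+o(1).\]
By Mills' ratio, its probability is at least $c\sqrt A\,e^{y-z}/\bar N$. Multiplying the bounds gives
\[\P(m_{k-1,n}-m_{k,n}>u)\ge c\,y^{-2}e^{y-z}/\bar N.\]
There are at least $\bar N/2$ disjoint pairs of adjacent blocks, and their differences of minima are independent. This proves the claim.\qed

\end{document}
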